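# Which Hessian Spectra Let Step Sizes Accelerate Gaussian Zeroth-Order Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic with Hessian $\mathbf M$, the known complexity of zeroth-order SGD is proportional to $\mathrm{tr}(\mathbf M)/\lambda_{\min}$ for Gaussian directions (ZSG) and to $d\lambda_{\max}/\lambda_{\min}$ for coordinate directions (ZSC). We ask how skewed the spectrum must be before step sizes alone can beat these rates. For every Hessian, we determine the logarithm of the best speed-up of ZSG, up to universal constants, as an explicit spectral integral. Power-law spectra allow only a constant gain, even with adaptive step sizes and even in probability. For $\lambda_i=\exp(-i^\beta)$, the gain becomes unbounded exactly at $\beta=1/3$. A parallel formula holds for ZSC on diagonal Hessians. It follows that, in expected suboptimality, optimally scheduled ZSG can be $e^{\Omega(d)}$ times faster than optimally scheduled ZSC. With constant steps the advantage is $\mathcal O(d)$.

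## 1 Introduction

Zeroth-order methods minimize a finite sum

$$f(\boldsymbol x)=\frac1n\sum_{i=1}^n f_i(\boldsymbol x),\qquad \boldsymbol x\in\mathbb R^d,$$

from function values alone. The simplest ones take a finite difference along one random direction and move along that direction. The direction is Gaussian for ZO-SGD-Gauss (ZSG) and a coordinate axis for ZO-SGD-Coordinate (ZSC).

The paper *Stochastic Gaussian Zeroth-Order Optimization: Improved Convergence Analysis under Skewed Hessian Spectra*, cited below as [SGZO], attributes the advantage of ZSG to the skew of the Hessian $\mathbf M$. ZSG tolerates steps of order $1/\mathrm{tr}(\mathbf M)$, while the guarantee for ZSC pays $d\lambda_{\max}$. That analysis never exceeds the stable step size, so it sees the skew only through the trace. Is the trace still the right measure when the step sizes are free?

The answer depends on the trace that survives $r$ units of gradient flow. Put

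$$h(r)=r\,\mathrm{tr}(\mathbf Me^{-r\mathbf M}),\qquad \Gamma=\int_{1/\lambda_{\max}}^{1/\lambda_{\min}}\frac{dr}{r\sqrt{1+h(r)}}.\tag{1}$$

We prove that, up to constant factors, the best schedule for ZSG takes

$$\frac{\mathrm{tr}(\mathbf M)}{\lambda_{\min}}\;e^{-\Theta(\Gamma)}\;\log\frac1\varepsilon$$

iterations. All constants are independent of $\mathbf M$ and $d$.

### 1.1 Literature Review

Nesterov & Spokoiny (2017) analyze Gaussian random search, and Yue et al. (2023) obtain the trace rate on quadratics. [SGZO] treats finite sums and quadratically regular objectives. Akiyama (2026) needs only a pointwise trace-norm bound. Song et al. (2026) show that a mean-square stable constant step is at most $2/\mathrm{tr}(\mathbf M)$. Faster rates are known for modified methods. Yue et al. (2023) reach $\tilde{\mathcal O}(\sum_i\sqrt{\lambda_i/\lambda_{\min}})$ with momentum, and Yang et al. (2026) match each step to the curvature along the sampled direction. Our results concern the unmodified algorithm.

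For exact gradients, long steps accelerate on quadratics (Young, 1953; Agarwal et al., 2021). They also accelerate on smooth strongly convex functions (Altschuler & Parrilo, 2023), at a rate now known to be sharp (Jeong & Hong, 2026). Bai et al. (2025) study stochastic analogues. Pan et al. (2021) tailor decreasing SGD schedules to skewed spectra to reduce additive noise.

The closest work is Big-Step-Little-Step (Kelner et al., 2022). It gains from well-separated eigenvalue clusters, and its stochastic version averages at least $d$ samples per step. We use one direction per step and need no spectral gaps. We know of no earlier spectrum-by-spectrum characterization for ZSG or ZSC.

Several ingredients are borrowed. Recursive interleaving of long and short steps appears in the works above, and He & Jiang (2026) flank long steps by whole shorter schedules. The Volterra description of second moments is used by Paquette et al. (2021). Lemma A.3(b) is modeled on the 3G inequality of potential theory (Cranston et al., 1988). Averaging logarithmic contraction factors over the spectrum appears in Altschuler & Parrilo (2024).

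### 1.2 Contributions

- We construct a periodic schedule that improves the trace rate by a factor $ce^{c\Gamma}$ while keeping the noise floor of [SGZO].
- We prove that no schedule gains more than $Ce^{C\Gamma}$, and we give a high-probability version for adaptive step sizes.
- We locate the decay threshold for acceleration and separate ZSG from ZSC exponentially in $d$.

## 2 Notation and Assumptions

The letters $c,C$ denote positive universal constants that may change between occurrences, and $A\lesssim B$ means $A\le CB$. We take $d\ge3$.

**Assumption 2.1.** Each $f_i$ is quadratic. The Hessian $\mathbf M$ of $f$ has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$.

**Assumption 2.2.** All mini-batches $\mathcal S_t$ and directions are independent. The gradient $\nabla f(\boldsymbol x,\mathcal S)$ is unbiased, and $\mathbb E\|\nabla f(\boldsymbol x,\mathcal S)-\nabla f(\boldsymbol x)\|^2\le\sigma^2$.

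We translate the minimizer to $\mathbf 0$. The coordinates $x_i$ refer to an orthonormal eigenbasis, taken to be the standard basis when $\mathbf M$ is diagonal. To treat both methods together, define

$$N(\mathbf A)=\begin{cases}\mathrm{tr}(\mathbf A)&\text{for ZSG},\\ d\,\lambda_{\max}(\mathbf A)&\text{for ZSC},\end{cases}\qquad \kappa=\frac{N(\mathbf M)}{\mu},\qquad h(r)=rN(\mathbf Me^{-r\mathbf M}),$$

and define $\Gamma$ by (1). Subscripts $G$ and $C$ distinguish the methods when needed.

A *band* is a nonempty set of the form $\{i:2^k\mu\le\lambda_i<2^{k+1}\mu\}$. For a band $b$, let $\nu_b$ be its smallest eigenvalue. Let $m_b$ be its cardinality for ZSG, and let $m_b=d$ for ZSC.

For $\sigma=0$, let $T_\varepsilon$ be the least $T$ for which some deterministic real steps $\eta_0,\dots,\eta_{T-1}$ give

$$\mathbb Ef(\boldsymbol x^T)-f^*\le\varepsilon\,(f(\boldsymbol x^0)-f^*)\quad\text{for all }\boldsymbol x^0.$$

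The steps may depend on $\mathbf M$ and $\varepsilon$.

## 3 Algorithm Description

Central differences are exact on quadratics. Both methods therefore use two queries to perform

$$\boldsymbol x^{t+1}=\boldsymbol x^t-\eta_t\boldsymbol u_t\boldsymbol u_t^\top\nabla f(\boldsymbol x^t,\mathcal S_t).\tag{2}$$

For ZSG, $\boldsymbol u_t\sim\mathcal N(\mathbf 0,\mathbf I)$. For ZSC, $\boldsymbol u_t=\sqrt d\,\boldsymbol e_j$ with $j$ uniform; the factor $\sqrt d$ only rescales the steps.

**Lemma 3.1.** *For deterministic steps, let $v_i^t=\mathbb E(x_i^t)^2$ and $G_t=\sum_i\lambda_i^2v_i^t$. Then*

$$v_i^{t+1}=(1-2\eta_t\lambda_i)v_i^t+\eta_t^2n_i^t,\qquad n_i^t\ge0.$$

*For ZSG, $n_i^t\le3(G_t+\sigma^2)$, and $n_i^t=G_t+2\lambda_i^2v_i^t$ if $\sigma=0$. For ZSC, $\sum_in_i^t\le d(G_t+\sigma^2)$, and $n_i^t=d\lambda_i^2v_i^t$ if $\sigma=0$ and $\mathbf M$ is diagonal.*

The following heuristic motivates the schedule. A step $\eta$, followed by smaller steps of total size $r$, leaves relative noise of about $(\eta/r)^2(1+h(r))$. One step of size $r/\sqrt{1+h(r)}$ is therefore affordable in each stretch of length $r$, and these gains multiply across scales. Medium steps would amplify the noise of a nearby long step, so we keep them apart with a ramp.

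Set $p(r)=(rw(r))^{-1/2}\le1$, where

$$w(r)=\frac1r+\begin{cases}\mathrm{tr}(\mathbf Me^{-r\mathbf M})&\text{for ZSG},\\ d\sum_b\nu_be^{-r\nu_b}&\text{for ZSC}.\end{cases}$$

For a finite sequence $X$ of steps, $|X|$ is its sum, $\overline X$ its reversal and $X^n$ its $n$-fold repetition. The universal constant $\delta_0\le1/25$ is fixed in Section C.1.

**Algorithm 1: Ramped schedule**

1. Let $E=\{r\in[1/L,1/\mu]:r|w'(r)|\le3w(r)\}$ and $r_0=R_0=1/L$. As long as it exists, let $r_{i+1}$ be the least $r\in E$ with $w(r)\le e^{-3}w(r_i)$.
2. Among the indices $i\ge1$, keep the residue class modulo $7$ with the largest $\sum p(r_i)$. Call the retained scales $R_1<\dots<R_K$. The case $K=0$ is allowed.
3. Set $a_0=\delta_0/w(R_0)$ and $a_k=\delta_0R_k\,p(R_k)$ for $k\ge1$. A step $a_k$ is said to have *level* $k$.
4. Let $U_0$ be empty and $X_0=(a_0)$. For $k=1,\dots,K$, form the concatenations
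$$U_k=X_0^{n_{0k}}X_1^{n_{1k}}\cdots X_{k-1}^{n_{k-1,k}},\qquad n_{ik}=\Big\lceil\frac{2R_{\lceil(i+k)/2\rceil}}{|X_i|}\Big\rceil,\qquad X_k=\overline{U_k}\,a_k\,U_k.$$
5. Run (2), repeating the sequence $U_K\overline{U_K}\,a_K$. Let $P$ be its number of entries.

The schedule uses the eigenvalues of $\mathbf M$ but not its eigenvectors. Note that $a_k\le\delta_0R_k$ for all $k\ge0$.

## 4 Main Theoretical Results

We first state the two lemmas behind the upper and lower bounds. Auxiliary facts are in Section A, and the proofs are in Sections B–D.

**Lemma 4.1.** *The schedule of Algorithm 1 has the following properties.*

*(a) $P\lesssim\kappa e^{-c\Gamma}\mu|X_K|$ and $\mu|X_K|\le5$.*

*(b) If two distinct steps have levels $k\ge j\ge1$, the steps strictly between them sum to at least $2R_{\lfloor(j+k)/2\rfloor}$.*

For ZSG, call a band *thick* if $m_b\ge m_0$, where $m_0$ is the universal constant of Lemma A.2. For ZSC, every band counts as thick.

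**Lemma 4.2.** *Fix $c_0,C_0>0$ and $\nu_*\in[\mu,L]$. There are nonnegative weights $\pi_*$ and $\pi_b$ ($b$ thick), summing to one, with the following property. Suppose that $\eta\ge0$ and*

$$\Delta_*\ge-C_0\min(\eta\nu_*,1),\qquad \Delta_b\ge c_0\log\Big(1+\frac{m_b\eta^2\nu_b^2}{\varphi_b}\Big)-C_0\min(\eta\nu_b,1),\tag{3}$$

*where $\varphi_b>0$ and $\sum_b\varphi_b\le1$ for ZSG, and $\varphi_b=1$ for ZSC. Then, with $C$ depending only on $c_0,C_0$,*

$$\pi_*\Delta_*+\sum_b\pi_b\Delta_b\ge-\frac{Ce^{C\Gamma}\nu_*}{N(\mathbf M)}.$$

The weights do not depend on $\eta$. They will define a geometric mean of band errors that no step size can reduce quickly.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, run ZSG or ZSC with Algorithm 1. Then $P\lesssim\kappa e^{-c\Gamma}$, and whenever $P$ divides $t+1$,*

$$\mathbb Ef(\boldsymbol x^t)-f^*\le C\kappa^2\exp\Big(-\frac{c\,e^{c\Gamma}}{\kappa}\,t\Big)\,(f(\boldsymbol x^0)-f^*)+\frac{\sigma^2}{2\mu}.$$

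The last term equals the variance term in Theorem 4.3 of [SGZO] at its largest admissible step. The long steps therefore do not raise that noise floor.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold with $\sigma=0$. For ZSC, also let $\mathbf M$ be diagonal. Every deterministic real schedule satisfies, for all $t$,*

$$\mathbb Ef(\boldsymbol x^t)-f^*\ge\frac\mu2\min_i(x_i^0)^2\,\exp\Big(-\frac{Ce^{C\Gamma}}{\kappa}\,t\Big).$$

**Corollary 4.5.** *For ZSG with any $\mathbf M$, and for ZSC with any diagonal $\mathbf M$, every $0<\varepsilon\le1/\kappa$ satisfies*

$$c\,\kappa\,e^{-C\Gamma}\log\frac1\varepsilon\ \le\ T_\varepsilon\ \le\ C\,\kappa\,e^{-c\Gamma}\log\frac1\varepsilon.$$

Thus the trace rate is order-optimal on a family of Hessians if and only if $\Gamma_G$ is bounded on that family. For ZSG, the obstruction also applies to typical runs and to adaptive rules.

**Theorem 4.6.** *Let Assumptions 2.1 and 2.2 hold with $\sigma=0$ and $d\ge m_0$, and let $\mu'$ be the $m_0$-th smallest eigenvalue. Run ZSG with each $\eta_t\in\mathbb R$ chosen before $\boldsymbol u_t$ is drawn, with full knowledge of $f$ and of the past. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

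$$f(\boldsymbol x^t)-f^*\ge\frac{\mu\delta^4}2\min_i(x_i^0)^2\,\exp\Big(-\frac{Ce^{C\Gamma}\mu'}{\mathrm{tr}(\mathbf M)}\,t\Big)\qquad\text{for all }t.$$

## 5 Examples

In this section and in Section D.2, constants may depend on the decay exponent. The *speed-up* is $\kappa\log(1/\varepsilon)/T_\varepsilon$, with $\varepsilon\le1/\kappa_C$. Both families below have $\mu'=\mathcal O(\mu)$, so Theorem 4.6 limits adaptive rules to rates of the same form.

### 5.1 Power-Law Spectra

**Corollary 5.1.** *If $\lambda_i=i^{-\gamma}$ with $\gamma>0$, then $\Gamma_G$ and $\Gamma_C$ are bounded in $d$.*

For $\gamma>2$, ZSG therefore needs order $d^\gamma\log(1/\varepsilon)$ iterations under every schedule, whereas momentum achieves $\tilde{\mathcal O}(d^{\gamma/2})$. With exact gradients there is no such gap on quadratics, because Chebyshev steps match momentum.

### 5.2 Stretched-Exponential Spectra

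**Corollary 5.2.** *Let $\lambda_i=\exp(-i^\beta)$ with $0<\beta\le1$. The following table holds as $d\to\infty$.*

| Decay | $\Gamma_G$ | $\Gamma_C$ | Best speed-up of ZSG |
|---|---|---|---|
| $\beta<1/3$ | $\mathcal O(1)$ | $\mathcal O(1)$ | $\Theta(1)$ |
| $\beta=1/3$ | $\Theta(\log d)$ | $\mathcal O(1)$ | $d^{\Theta(1)}$ |
| $1/3<\beta\le1$ | $\Theta(d^{(3\beta-1)/2})$ | $\Theta(d^{\beta-1/2})$ | $\exp\Theta(d^{(3\beta-1)/2})$ |

*If $\mathbf M$ is diagonal and $\beta>1/3$, then $T_{\varepsilon,C}/T_{\varepsilon,G}=\exp\Theta(d^{(3\beta-1)/2})$. At $\beta=1$ this ratio is $e^{\Theta(d)}$.*

For $\beta<1$, ratios of consecutive eigenvalues tend to one, so this acceleration does not come from spectral gaps.

The separation concerns expected suboptimality, the criterion of [SGZO], and this qualification matters. On a diagonal problem, ZSC with steps cycling through the exact values $1/(d\lambda_i)$ terminates almost surely, although rare runs keep its expected error large. Theorem 4.6 therefore has no analogue for ZSC.

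## 6 Conclusion and Future Work

The integral $\Gamma$ determines which spectra allow ZSG to be accelerated by step sizes, and it gives the order of the logarithm of the gain. Our constants in the exponent do not match and are not tuned for practical use. The proofs cover quadratics only. It remains open whether the upper bound extends to the quadratically regular functions of [SGZO], and whether it can be attained without knowing the spectrum.

## A Several Useful Lemmas

**Lemma A.1.** *For $r>0$ and $z_b=r\nu_b$, we have $\sum_bz_be^{-z_b}\lesssim\max_bz_be^{-z_b}\le1$. Consequently $rw(r)\lesssim1+h(r)$ and $w(R_0)\lesssim N(\mathbf M)$.*

*Proof.* Split the bands into two sequences along which $z_b$ at least doubles. In each sequence, the terms with $z_b\le1$ sum to at most twice the largest such $z_b$, hence to at most $2e$ times the maximum term. The terms with $z_b>1$ decrease geometrically with ratio at most $2/e$. The consequences follow from the definitions. $\square$

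**Lemma A.2.** *There is a universal $m_0$ with the following property. Let $\mathbf\Pi$ be an orthogonal projector of rank $m\ge m_0$, let $\boldsymbol y$ be a unit vector in its range, and let $\boldsymbol q\in\mathbb R^d$. For standard Gaussian $\boldsymbol u$,*

$$-4\log\mathbb E\|\boldsymbol y-(\boldsymbol u^\top\boldsymbol q)\mathbf\Pi\boldsymbol u\|^{-1/2}\ge c\log(1+m\|\boldsymbol q\|^2)-2\min(|\boldsymbol q^\top\boldsymbol y|,1).$$

*Proof.* Put $s=\|\boldsymbol q\|$, $\xi=\boldsymbol u^\top\boldsymbol q$ and $\zeta=\boldsymbol u^\top\boldsymbol y$. Choose an $(m-2)$-dimensional subspace of the range orthogonal to $\boldsymbol y$ and $\boldsymbol q$, and let $W$ be the squared length of the projection of $\boldsymbol u$ onto it. Then $W\sim\chi^2_{m-2}$ is independent of $(\xi,\zeta)$, and $\mathbb EW^{-2}\lesssim m^{-2}$ for $m\ge7$. The square of the norm in the statement is at least

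$$Y=(1-\xi\zeta)^2+\xi^2W\ge(1+\zeta^2/W)^{-1}.$$

*Case $ms^2\le c_1$.* Here $c_1\le1$ is a constant to be chosen. By concavity,

$$4(Y^{-1/4}-1)\le Y^{-1}-1=-(Y-1)+(Y-1)^2/Y.$$

We have $\mathbb E(Y-1)\ge(m-2)s^2-2|\boldsymbol q^\top\boldsymbol y|$. Cauchy–Schwarz gives $\mathbb E[(Y-1)^2/Y]\lesssim s^2+m^2s^4$. For a small universal $c_1$ and all large $m$, it follows that

$$4\log\mathbb EY^{-1/4}\le2|\boldsymbol q^\top\boldsymbol y|-ms^2/2.$$

This suffices, because $|\boldsymbol q^\top\boldsymbol y|\le s\le1$.

*Case $ms^2>c_1$.* Put $\theta=|\zeta|/\sqrt{\zeta^2+W}$. Since $2|\xi\zeta|\le\theta(1+\xi^2(\zeta^2+W))$, we have $Y\ge(1-\theta)(1+\xi^2W)$. Also

$$\mathbb E(1-\theta)^{-1}=\mathbb E[(1+\theta)(1+\zeta^2/W)]\le1+C/\sqrt m.$$

The variable $\chi=\xi^2W/(ms^2)$ satisfies $\mathbb E\chi^{-1/3}\le C$ and $\mathbb P(\chi\ge1/2)\ge c$. Hence, with constants independent of $m$,

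$$\mathbb E(1+\xi^2W)^{-1/3}\le\min\{1-c,\ C(ms^2)^{-1/3}\}\le(1+ms^2)^{-c'}.$$

Hölder's inequality gives $4\log\mathbb EY^{-1/4}\le C/\sqrt m-3c'\log(1+ms^2)$. Since $ms^2>c_1$, the first term is absorbed once $m_0$ is large. $\square$

The function $w$ is a sum of decreasing log-convex functions, so $g=-w'/w$ is positive and nonincreasing. The value $g(r)$ is a weighted average of $1/r$ and eigenvalues, so $R_0\in E$. For $R\in E$, monotonicity of $g$ gives

$$w(x+y)\ge e^{-3y/R}w(x)\qquad(x\ge R,\ y\ge0).\tag{4}$$

For $x\ge R_0$, define

$$\omega(x)=\frac1{x^2}\sup_{R_0\le y\le x}\frac{y^2|w'(2y)|}{w(y)},\qquad\psi(x)=\frac{w(x)^2}{w(2x)},\qquad F=w\omega,\qquad J=\psi\omega.$$

**Lemma A.3.** *Let $R\in E$.*

*(a) For $x\ge R_0$, we have $|w'(2x)|\le F(x)\le\min\{J(x),\,w(x)/x\}$.*

*(b) If $x,y\ge R$ and $\max(x,y)\le z\le x+y+R$, then $F(x)F(y)\lesssim F(z)(J(x)+J(y))$.*

*(c) If points $x_n\ge R$ are pairwise at least $s$ apart, where $0<s\le R$, then $\sum_nJ(x_n)\lesssim w(R)/s$.*

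*Proof.* (a) Taking $y=x$ in the supremum gives the first inequality, and $w\le\psi$ gives $F\le J$. Convexity gives $y|w'(2y)|\le w(y)-w(2y)\le w(y)$, so $\omega(x)\le1/x$.

(b) Assume $x\le y$. Since $z\le3y$ and $r^2\omega(r)$ is nondecreasing, $\omega(y)\le9\omega(z)$. By (4) and log-convexity,

$$\frac{w(y)}{w(z)}\le e^3\frac{w(y)}{w(x+y)}\le e^3\frac{w(x)}{w(2x)}.$$

Multiplying gives $F(x)F(y)\le9e^3F(z)J(x)$.

(c) The function $\psi$ is nonincreasing, because $(\log\psi)'(x)=2g(2x)-2g(x)$. Fix $x\ge R$. Then $x^2J(x)$ is the supremum over $y\in[R_0,x]$ of $\psi(x)y^2|w'(2y)|/w(y)$.

For $y\le R$, this expression is at most $R\psi(R)\le e^3Rw(R)$. For $R\le y\le x$, we use $\psi(x)\le\psi(y)$ to bound it by

$$y^2w(y)g(2y)\le y^2|w'(y)|\le R^2|w'(R)|+2\int_R^xz|w'(z)|\,dz.$$

The last step uses that $|w'|$ decreases. Since $R\in E$, we obtain

$$J(x)\lesssim J_R(x):=\frac1{x^2}\Big(Rw(R)+\int_R^xz|w'(z)|\,dz\Big).$$

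As $x^2J_R(x)$ is nondecreasing, $J_R(x_n)\le\frac4s\int_{x_n}^{x_n+s}J_R$. Finally, Fubini's theorem gives $\int_R^\infty J_R=2w(R)$. $\square$

## B Proof of Important Lemmas

### B.1 Proof of Lemma 3.1

Write $\hat{\boldsymbol g}=\nabla f(\boldsymbol x^t,\mathcal S_t)$, so that $\mathbb E\|\hat{\boldsymbol g}\|^2\le G_t+\sigma^2$. Squaring coordinate $i$ of (2) and using $\mathbb E\boldsymbol u\boldsymbol u^\top=\mathbf I$ gives the recursion, with $n_i^t=\mathbb E[(\boldsymbol u^\top\hat{\boldsymbol g})^2u_i^2]$.

For ZSG, this equals $\mathbb E[\|\hat{\boldsymbol g}\|^2+2\hat g_i^2]$. For ZSC, $\|\boldsymbol u\|^2=d$ gives $\sum_in_i^t=d\,\mathbb E\|\hat{\boldsymbol g}\|^2$. If $\mathbf M$ is diagonal, then $n_i^t=d\,\mathbb E\hat g_i^2$. $\square$

### B.2 Proof of Lemma 4.1

*Scales.* By (4), $r_{i+1}\ge2r_i$. Hence the construction terminates, and $R_{j+1}\ge128R_j$ for $j\ge1$.

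We have $rp'(r)=p(r)(rg(r)-1)/2$. This is at least $-p/2$ on $E$, and at least $p$ on $E^c=[1/L,1/\mu]\setminus E$. Since $0<p\le1$, integration against $dr/r$ yields

$$\int_{E^c}p\,\frac{dr}r\le1+\frac12\int_Ep\,\frac{dr}r.$$

If $r\in E$ and $i$ is the largest index with $r_i\le r$, then $p(r)\le e^{3/2}p(r_i)\sqrt{r_i/r}$. Thus $\int_Ep\,dr/r\lesssim\sum_ip(r_i)$. By Lemma A.1 and the choice of residue class,

$$\Gamma\lesssim1+\sum_{k=1}^Kp(R_k).\tag{5}$$

*Lengths.* We show by induction that $|X_k|\le5R_k$. For $i<k$, write $R'=R_{\lceil(i+k)/2\rceil}$. Then $|X_i|\le0.04R'$, by the induction hypothesis if $i\ge1$ and by $a_0\le\delta_0R_0$ if $i=0$. Hence

$$2R'\le n_{ik}|X_i|\le2.04R'.$$

Summing over $i$ gives $2R_k\le|U_k|\le2.04(1+2/127)R_k$. Therefore $4R_k\le|X_k|\le5R_k$ for $k\ge1$. In particular, $\mu|X_K|\le5$.

*Part (b).* Extend the schedule periodically in both directions. Each level-$k$ step is the center of a copy of $X_k$. Any step outside that copy is separated from the center by at least $|U_k|\ge2R_k$. A level-$j$ step inside it is separated from the center by the block $X_{j-1}^{n_{j-1,k}}$, whose sum is at least $2R_{\lfloor(j+k)/2\rfloor}$.

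*Part (a).* Let $b_k$ be the number of level-zero entries of $X_k$, divided by $|X_k|$. Put $q_k=a_k/|X_k|$, $Q_k=\sum_{l=1}^kq_l$ and $\theta_{ik}=n_{ik}|X_i|/|U_k|$. Then

$$b_k=(1-q_k)\sum_{i<k}\theta_{ik}b_i,\qquad\sum_{i<k}\theta_{ik}=1,\qquad\theta_{ik}\le2\cdot128^{-\lfloor(k-i)/2\rfloor}.$$

Let $Y_k=\max_{i\le k}b_ie^{Q_i}$. Using $1-q_k\le e^{-q_k}$, $e^x\le1+xe^x$ and $q_l\le\log2$, we get

$$\frac{Y_k}{Y_{k-1}}\le\sum_{i<k}\theta_{ik}e^{Q_{k-1}-Q_i}\le1+\sum_{i<k}\theta_{ik}2^{k-i}\sum_{i<l<k}q_l.$$

For fixed $l$, at most $n-1$ pairs $i<l<k$ have $k-i=n$. Therefore

$$\log\frac{Y_K}{Y_0}\le Q_K\sum_{n\ge2}(n-1)2^{n+1}128^{-\lfloor n/2\rfloor}\le\frac{Q_K}2,$$

and so $b_K\le e^{-Q_K/2}/a_0$.

Every step of positive level is followed by a level-zero step, so $P\le2b_K|X_K|$. Since $q_k\ge\delta_0p(R_k)/5$, the claim follows from (5) and $w(R_0)\lesssim N(\mathbf M)$. $\square$

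### B.3 Proof of Lemma 4.2

*One scale.* Fix $r>0$ and put $z_b=r\nu_b$. For ZSG, let $\mathcal B$ be the set of thick bands. For ZSC, let it consist of one band maximizing $z_be^{-z_b}$. In both cases $\sum_{\mathcal B}\varphi_b\le1$.

Set $H=\sum_{\mathcal B}m_bz_be^{-z_b}$. Lemma A.1 gives $h(r)\le2H+Cm_0$. We can therefore choose a constant $h_0$ such that $h(r)\ge h_0$ implies

$$H\ge h(r)/4\qquad\text{and}\qquad c_0\log(1+\sqrt H/2)\ge C_0.$$

For such $r$, define $\Psi_r=\frac rH\sum_{\mathcal B}m_be^{-z_b}\Delta_b$. We claim that

$$\Psi_r\ge-C_0\eta\ \text{ for all }\eta,\qquad\Psi_r\ge\frac{c_0r}4\ \text{ if }\eta\ge\frac{4r}{\sqrt{h(r)}}.\tag{6}$$

The first bound is immediate from (3). For the second, put $\Lambda=\eta\sqrt H/(2r)\ge1$. Apply the inequality $\log(1+A)\ge2\log(1+\sqrt{AB})-B$ with

$$A=\frac{m_b\eta^2\nu_b^2}{\varphi_b},\qquad B=\frac{H\varphi_be^{z_b}}{4m_b},\qquad\sqrt{AB}=\Lambda z_be^{z_b/2}.$$

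One copy of the logarithm cancels the negative term in (3), because concavity and the choice of $h_0$ give

$$c_0\log(1+\Lambda z_b)\ge C_0\min(2\Lambda z_b/\sqrt H,1)=C_0\min(\eta\nu_b,1).$$

The other copy is at least $\log(1+z_be^{z_b/2})\ge z_b/2$. Thus $\Delta_b\ge c_0(z_b/2-B)$. Summing with weights $m_be^{-z_b}$ gives at least $c_0(H/2-H/4)$, which proves (6).

*All scales.* Put $s_n=2^{-n}/\nu_*$, and let $\bar n$ be the first index with $s_{\bar n}\le1/N(\mathbf M)$. The function $4r/\sqrt{h(r)}$ increases continuously from $0$ to $\infty$. Let $r(s)$ be its inverse.

We build nonnegative combinations $\Phi_n$ of the $\Delta$'s, with coefficient one on $\Delta_*$, such that

$$\Phi_n\ge-\rho_n\min(\eta,s_n).$$

Start with $\Phi_0=\Delta_*$ and $\rho_0=C_0\nu_*$. For $n\ge1$, write $r=r(s_n)$.

- If $h(r)<h_0$, take $\Phi_n=\Phi_{n-1}$ and $\rho_n=2\rho_{n-1}$.
- Otherwise take $\Phi_n=\Phi_{n-1}+\frac{4\rho_{n-1}s_n}{c_0r}\Psi_r$. Applying (6) separately for $\eta<s_n$ and $\eta\ge s_n$ shows that $\rho_n=\rho_{n-1}\big(1+\frac{4C_0s_n}{c_0r}\big)$ works.

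Since $s_n/r=4/\sqrt{h(r)}$, both cases give $\log(\rho_n/\rho_{n-1})\le Cs_n/\max(s_n,r(s_n))$. We write the reciprocal of this maximum as an integral of $r^{-2}$ and sum the geometric series in $s_n$:

$$\sum_{n=1}^{\bar n}\frac{s_n}{\max(s_n,r(s_n))}\le2\int_{1/(2N(\mathbf M))}^\infty\min\Big\{1,\frac4{\sqrt{h(r)}},\frac1{\mu r}\Big\}\frac{dr}r.$$

For $r\le1/L$ we have $h(r)\ge rN(\mathbf M)/e$, so this range contributes $\mathcal O(1)$. The range $r\ge1/\mu$ also contributes $\mathcal O(1)$, and the rest contributes $\mathcal O(\Gamma)$. Hence

$$\Phi_{\bar n}\ge-\rho_{\bar n}s_{\bar n}\ge-Ce^{C\Gamma}\nu_*/N(\mathbf M).$$

Dividing $\Phi_{\bar n}$ by its total weight, which is at least one, finishes the proof. $\square$

## C Proof of Main Theorems

### C.1 Proof of Theorem 4.3

Extend the schedule periodically to all integers, and let $\ell(t)$ be the level at time $t$. Then $\ell(-1)=K$. For $s<t$, put

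$$y_{st}=\sum_{s<r<t}\eta_r,\qquad D_{st}=D_{ts}=R_0+\frac{y_{st}}2,\qquad S_t=y_{-1,t}.$$

*A Volterra inequality.* Lemma 3.1 and $1-x\le e^{-x}$ give

$$G_t\le\sum_i\lambda_i^2e^{-2\lambda_iS_t}v_i^0+\sum_{0\le s<t}\eta_s^2\sum_i\lambda_i^2e^{-2\lambda_iy_{st}}n_i^s.$$

Suppose that numbers $n_i\ge0$ satisfy $\max_in_i\le3B$ (for ZSG) or $\sum_in_i\le dB$ (for ZSC). The definition of $w$ then gives

$$\sum_i\lambda_i^2e^{-\lambda_iy}n_i\lesssim B\,|w'(2R_0+y)|.$$

We combine this with $e^{-2\lambda_iy}\le e^{-\mu y}e^{-\lambda_iy}$, the bound $\mu\eta_s\le1$ and Lemma A.3(a). For a universal $A$ and $k_{st}=AF(D_{st})$, we obtain

$$G_t\le e^{-\mu S_t}k_{-1,t}\|\boldsymbol x^0\|^2+\sum_{0\le s<t}e^{-\mu(S_t-S_s)}\eta_s^2k_{st}(G_s+\sigma^2).\tag{7}$$

*Summability.* We claim that for every $s$, with $C$ independent of $\delta_0$,

$$\sum_{r\ne s,\ \ell(r)\le\ell(s)}\eta_r^2J(D_{sr})\le C\delta_0.\tag{8}$$

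Let $k=\ell(s)$ and consider one side of $s$. For level-zero times, the values $D_{sr}$ are at least $R_0$ and at least $a_0/2$ apart. By Lemma A.3(c), they contribute at most $Ca_0w(R_0)=C\delta_0$.

For times of level $j\ge1$, Lemma 4.1(b) shows that the values are at least $R_{\lfloor(j+k)/2\rfloor}$ and at least $R_j$ apart. They contribute at most

$$C\frac{a_j^2}{R_j}w(R_{\lfloor(j+k)/2\rfloor})=C\delta_0^2\frac{w(R_{\lfloor(j+k)/2\rfloor})}{w(R_j)}\le C\delta_0^2e^{-3\lfloor(k-j)/2\rfloor}.$$

Summing over $j$ proves (8).

*Chains.* Give a chain $t_0<\dots<t_n$, with $n\ge1$, the weight

$$\prod_{i=1}^nk_{t_{i-1}t_i}\prod_{i=1}^{n-1}\eta_{t_i}^2.$$

Let $Z_{st}$ be the total weight of the chains from $s$ to $t$ whose interior levels are at most $\min(\ell(s),\ell(t))$. We show $Z_{st}\le2k_{st}$ by induction on $t-s$.

Cut each chain that has interior points at its first interior point $r$ of highest level. This gives

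$$Z_{st}\le k_{st}+\sum_rZ_{sr}\,\eta_r^2\,Z_{rt},$$

where $s<r<t$ and $\ell(r)\le\min(\ell(s),\ell(t))$. Both $D_{sr}$ and $D_{rt}$ are at least $R_{\ell(r)}$, by Lemma 4.1(b) or because $\ell(r)=0$. Moreover,

$$\max(D_{sr},D_{rt})\le D_{st}\le D_{sr}+D_{rt}+R_{\ell(r)}.$$

The induction hypothesis, Lemma A.3(b) and (8) therefore give $Z_{st}\le k_{st}(1+CA\delta_0)$. This is at most $2k_{st}$ for small $\delta_0$.

Next consider the chains with $t_0\ge0$ that end at $t$ and have all levels at most $\ell(t)$. Let $V_t$ be one plus the sum of their weights, each multiplied by $\eta_{t_0}^2$. Cutting at the first point of highest level before $t$ gives

$$V_t\le1+\sum_{0\le r<t,\ \ell(r)\le\ell(t)}V_r\,\eta_r^2\,Z_{rt}.$$

Induction, $F\le J$ and (8) give $V_t\le1+CA\delta_0\le2$. We fix $\delta_0$ small enough for both inductions.

*Conclusion.* If $P$ divides $t+1$, then $\ell(t)=K$, so the level restrictions in $Z_{-1,t}$ and $V_t$ exclude nothing. Unrolling (7) gives

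$$G_t\le e^{-\mu S_t}Z_{-1,t}\|\boldsymbol x^0\|^2+(V_t-1)\sigma^2\le CN(\mathbf M)L\,e^{-\mu S_t}\|\boldsymbol x^0\|^2+\sigma^2.$$

Here we used $F\le w(R_0)/R_0\lesssim N(\mathbf M)L$. By Lemma 4.1(a),

$$\mu S_t\ge\frac{t+1}P\,\mu|X_K|-1\ge\frac{c\,e^{c\Gamma}}\kappa\,t-1.$$

The theorem follows from $\mathbb Ef(\boldsymbol x^t)-f^*\le G_t/(2\mu)$ and $\|\boldsymbol x^0\|^2\le2(f(\boldsymbol x^0)-f^*)/\mu$. $\square$

### C.2 Proof of Theorem 4.4

We may assume that every $x_i^0\ne0$. For real $a$,

$$1-2a+2a^2\ge\max(1-2|a|,1/2)\ge e^{-4\min(|a|,1)}.$$

Put $\eta=|\eta_t|$, $\nu_*=\mu$ and $V_*^t=v_d^t$. Lemma 3.1 gives $V_*^{t+1}/V_*^t\ge e^{-4\min(\eta\mu,1)}$ for both methods.

For ZSG, put $V_b^t=\sum_{i\in b}v_i^t$ and $\varphi_b=\nu_b^2V_b^t/G_t$. Then $\sum_b\varphi_b\le1$ and

$$V_b^{t+1}/V_b^t\ge e^{-8\min(\eta\nu_b,1)}(1+m_b\eta^2\nu_b^2/\varphi_b).$$

For ZSC, put $V_b^t=v_i^t$ for an index with $\lambda_i=\nu_b$. With $a=\eta_t\nu_b$ and $d\ge3$,

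$$V_b^{t+1}/V_b^t=1-2a+da^2\ge e^{-4\min(|a|,1)}(1+da^2)^{1/3}.$$

Thus the logarithmic increments of the $V$'s satisfy (3). Let $W_t=(V_*^t)^{\pi_*}\prod_b(V_b^t)^{\pi_b}$, with the weights of Lemma 4.2. Then $W_{t+1}\ge W_t\exp(-Ce^{C\Gamma}/\kappa)$.

Finally, $W_0\ge\min_i(x_i^0)^2$ and $\mathbb Ef(\boldsymbol x^t)-f^*\ge\frac\mu2\mathbb E\|\boldsymbol x^t\|^2\ge\frac\mu2W_t$. $\square$

### C.3 Proof of Theorem 4.6

Again assume that every $x_i^0\neq0$. Let $\mathbf\Pi_b$ project onto the thick band $b$, let $\mathbf\Pi_*$ project onto the $m_0$ lowest eigendirections, and put $\nu_*=\mu'$. For each of these projectors, $V^t=\|\mathbf\Pi\boldsymbol x^t\|^2$ stays positive almost surely. Define

$$\Delta=-4\log\mathbb E_t\big[(V^{t+1}/V^t)^{-1/4}\big],$$

where $\mathbb E_t$ conditions on the past and on $\eta_t$.

Apply Lemma A.2 with $\boldsymbol y=\mathbf\Pi\boldsymbol x^t/\sqrt{V^t}$ and $\boldsymbol q=\eta_t\mathbf M\boldsymbol x^t/\sqrt{V^t}$. The quantity $|\boldsymbol q^\top\boldsymbol y|$ is at most $2|\eta_t|\nu_b$ for a band, and at most $|\eta_t|\mu'$ for $\mathbf\Pi_*$. Hence (3) holds with $\eta=|\eta_t|$ and $\varphi_b=\nu_b^2V_b^t/\|\mathbf M\boldsymbol x^t\|^2$.

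Form $W_t$ as in Section C.2, and put $\rho=Ce^{C\Gamma}\mu'/\mathrm{tr}(\mathbf M)$. Hölder's inequality and Lemma 4.2 give

$$\mathbb E_t\big[(W_{t+1}/W_t)^{-1/4}\big]\le e^{\rho/4}.$$

Thus $(e^{\rho t}W_t/W_0)^{-1/4}$ is a nonnegative supermartingale starting at one. By the maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. On the complementary event, $\|\boldsymbol x^t\|^2\ge W_t\ge\delta^4e^{-\rho t}\min_i(x_i^0)^2$ for all $t$. $\square$

## D Proof of Main Corollaries

### D.1 Proof of Corollary 4.5

The upper bound follows from Theorem 4.3, since $P\lesssim\kappa e^{-c\Gamma}$ and $\log(C\kappa^2/\varepsilon)\lesssim\log(1/\varepsilon)$.

For the lower bound, repeat a schedule attaining $T_\varepsilon$ a total of $n$ times. This multiplies the expected gap by at most $\varepsilon^n$. Apply Theorem 4.4 to an initial point with nonzero coordinates and let $n\to\infty$. We obtain $\log(1/\varepsilon)\le Ce^{C\Gamma}T_\varepsilon/\kappa$. $\square$

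### D.2 Proof of Corollaries 5.1 and 5.2

Let $\lambda_i=i^{-\gamma}$ and $1\le r\le d^\gamma$. Each index in $[r^{1/\gamma}/2,\,r^{1/\gamma}]$ has $r\lambda_i\in[1,2^\gamma]$. Hence $h_C(r)\ge h_G(r)\ge cr^{1/\gamma}$, and both integrals are bounded.

Now let $\lambda_i=\exp(-i^\beta)$ and $r=e^k$ with $1\le k\le d^\beta$. Put $\phi(y)=e^{y-e^y}$, so that

$$h_G(e^k)=\sum_{i\le d}\phi(k-i^\beta),\qquad h_C(e^k)=d\max_{i\le d}\phi(k-i^\beta).$$

We have $\phi(y)\lesssim e^{-|y|}$ everywhere and $\phi\ge c$ on $[0,1]$. For every real $n\ge1$, the number of positive integers $i$ with $i^\beta\in(n-1,n]$ is $\Theta(n^{1/\beta-1})$. Therefore $h_G(e^k)=\Theta(k^{1/\beta-1})$ and $h_C(e^k)=\Theta(d)$. This gives

$$\Gamma_G=\Theta\Big(\int_1^{d^\beta}k^{(1-1/\beta)/2}\,dk\Big),\qquad\Gamma_C=\Theta(d^{\beta-1/2}).$$

The exponent in the integral equals $-1$ exactly at $\beta=1/3$. Evaluating the integral and applying Corollary 4.5 gives the table.

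For $\beta>1/3$, we have $\Gamma_C+\log d=o(\Gamma_G)$ and $1\le\kappa_C/\kappa_G\le d$. Corollary 4.5 then gives $\log(T_{\varepsilon,C}/T_{\varepsilon,G})=\Theta(\Gamma_G)$. $\square$
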